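# What ties cost in sample size analysis for probabilities of causation: a minimax approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp bounds on probabilities of causation (PoCs) are maxima or minima of several smooth components. Their delta-method sample size uses only the component with the largest variance. We ask whether any estimator achieves the promised accuracy at that size when components may be tied. For the upper bound on the probability of necessity and sufficiency (PNS), the delta-method size is exactly the minimax size at all usual confidence levels. For the lower bound, no estimator achieves 95% confidence at the cheapest delta-method design. We explain the difference by determining the minimax error probability of a general bound of this form, up to a relative error that is polynomially small at high confidence. Tied components with individual error probabilities $\alpha_j\le\alpha$ permit an overall error probability $\alpha$, to first order, if and only if $\sum_j\big(1-\sqrt{1-\alpha_j^2/\alpha^2}\big)\le2$. In particular, a tie among $k\ge2$ equally noisy components multiplies the error probability by $k/(2\sqrt{k-1})$.

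## 1 Introduction

PoCs measure whether a treatment was responsible for an individual outcome. Pearl (1999) defined the three binary PoCs, and Tian and Pearl (2000) bounded them sharply using experimental and observational data. A study that will report these bounds must first decide how many subjects to collect.

Li, Mao and Pearl (2022) showed that 6147 subjects of each kind suffice to estimate the PNS bounds within $0.05$ at 95% confidence. Cheng, Mao, Pearl and Li (2026) reduced this to 1921 by the delta method. They also derived the non-Gaussian limit that arises when components tie, but their sample size is computed from a single component. This leaves two questions open. Does that size still work near a tie? If the plug-in estimator fails there, can another estimator succeed?

The closest earlier work concerns the largest of $k$ normal means. For independent estimates with a common variance, Dudewicz and Tong (1971) found the best placement of a fixed-width interval around the largest observation. It is asymmetric when $k>2$ (see also Tong, 1973). Chen, Tsai and Wang (1978) and Chen and Tsai (1980) studied such intervals under correlation. The idea of shifting the maximum comes from these papers, which optimize within a given family of intervals.

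Blumenthal and Cohen (1968) studied minimaxity under squared error for two means. Song (2014) and Fang (2014) studied local minimaxity of adjusted plug-in estimators. Song's assumptions exclude the margin-of-error loss, and Fang's lower bound is restricted to a plug-in class. Kim and Ramdas (2025) and Shi and Barber (2026) construct intervals of data-dependent width. To our knowledge, the sharp fixed-margin error probability over all estimators has not been determined, even for three independent means.

Our main contributions are:

- We prove that, under any correlation, the error probability of the plug-in estimator is at most that of the worst component or *half* the Bonferroni sum, whichever is larger. An explicit shift improves this when many components tie (Theorems 1 and 2).
- We prove a lower bound for all estimators and match it at high confidence. This locates the boundary at which the delta-method size stops being achievable (Theorems 3–5).
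- We obtain exact minimax sample sizes for the PNS upper bound and the PN and PS bounds, and an impossibility result for the PNS lower bound (Section 4).

## 2 Preliminaries

Let $X$ and $Y$ be binary, and write $y_x$ for the event $Y_x=y$. The three PoCs are $\mathrm{PNS}=P(y_x,y'_{x'})$, $\mathrm{PN}=P(y'_{x'}\mid x,y)$ and $\mathrm{PS}=P(y_x\mid x',y')$. The Tian–Pearl bounds are

$$\mathrm{PNS}\ge\max\{0,\ P(y_x)-P(y_{x'}),\ P(y)-P(y_{x'}),\ P(y_x)-P(y)\},\tag{1}$$

$$\mathrm{PNS}\le\min\{P(y_x),\ P(y'_{x'}),\ P(x,y)+P(x',y'),\ P(y_x)-P(y_{x'})+P(x,y')+P(x',y)\},\tag{2}$$

$$\max\Big\{0,\frac{P(y)-P(y_{x'})}{P(x,y)}\Big\}\le\mathrm{PN}\le\min\Big\{1,\frac{P(y'_{x'})-P(x',y')}{P(x,y)}\Big\}.\tag{3}$$

Exchanging $x$ with $x'$ and $y$ with $y'$ in (3) gives the PS bounds.

More generally, we observe independent multinomial samples of sizes $\lceil w_i/\epsilon^2\rceil$. Here $\epsilon$ is the margin of error and the positive vector $w$ is the *design*. The vector $\theta$ of cell probabilities lies in a compact set $\Theta$, and $\hat\theta$ is the vector of frequencies. "Interior" is relative to the affine space in which the probabilities of each sample sum to one.

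The target is $f=\max_j f_j$, with finitely many components that are continuously differentiable near $\Theta$. Minima are covered by changing signs. Let $A(\theta)=\{j:f_j(\theta)=f(\theta)\}$ be the active set, and suppose $|A(\theta)|\le k$ on $\Theta$.

**Definition 1 (Adequate design).** For a family of estimators $T=(T_\epsilon)$, let
$$R(T)=\limsup_{\epsilon\to0}\ \sup_{\theta\in\Theta}P_\theta\big(|T_\epsilon-f(\theta)|>\epsilon\big),\qquad R=\inf_T R(T).$$
The design is *adequate at level $\alpha$* if $R\le\alpha$.

The infimum is attained by choosing each $T_\epsilon$ within $\epsilon$ of minimax.

Write $\bar\Phi=1-\Phi$ for the normal tail, $\phi$ for the density, and $z_a=\bar\Phi^{-1}(a)$. Let $\Omega(\theta)$ be block diagonal, with block $(\operatorname{diag}(p)-pp^\top)/w_i$ for a sample $i$ with cell probabilities $p$. We write a centered normal vector with covariances $\nabla f_i^\top\Omega\nabla f_j$ as $(\sigma_jW_j)_j$, where $W$ is jointly normal with standard marginals. Thus $\sigma_j(\theta)$ is the standard error of component $j$ in units of $\epsilon$.

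**Definition 2 (Delta-method rule).** Put
$$\alpha_j(\theta)=2\bar\Phi\big(1/\sigma_j(\theta)\big),\qquad \sigma_*=\sup_{\theta\in\Theta}\max_{j\in A(\theta)}\sigma_j(\theta),\qquad \alpha_*=2\bar\Phi(1/\sigma_*).$$
The delta-method rule accepts a design if $\alpha_*\le\alpha$.

We assume $\sigma_*>0$ throughout.

## 3 Main Results

A competing component makes overestimation of a maximum more likely and underestimation less likely. The first lemma compares the two effects.

**Lemma 1.** Let $(W_1,W_2)$ be standard bivariate normal with any correlation $\rho$, and put $H(a,b)=P(W_1\le a,\ W_2>b)$. For $y\ge0$:

1. If $0<a\le b$, then $H(a,b+y)\le\dfrac{\bar\Phi(b)}{\bar\Phi(a)}H(b-y,a)$.
2. If $0<b\le a$, then $H(a,b+y)\le\bar\Phi(b)-\bar\Phi(a)+H(b-y,a)$.
3. If $t\ge|s|$, then $H(t,t+y)\le e^{-(t+s)(t-s+y)/2}H(s-y,s)$.

*Proof.* By continuity we may assume $|\rho|<1$. By exchangeability, $H(b-y,a)=P(W_1>a,\ W_2\le b-y)$.

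For part 1, let $\tau=\sqrt{1-\rho^2}$ and $\kappa=(a-\rho b)/\tau$. Conditioning on $W_2$ gives
$$H(a,b+y)=\int_y^\infty\phi(b+v)\Phi(\kappa-\rho v/\tau)\,dv,\qquad H(b-y,a)=\int_y^\infty\phi(b-v)\Phi(-\kappa-\rho v/\tau)\,dv.$$
Recall that $-1<(\log\Phi)''<0$. By the mean value theorem, the logarithm of the ratio of the integrands has derivative
$$-2b+2\xi\,\frac{\rho(a-\rho b)}{1-\rho^2}\quad\text{for some }\xi\in(0,1).$$
The fraction is nonpositive if $\rho\le0$, and is at most $\rho b/(1+\rho)<b$ otherwise. The ratio of the integrands therefore decreases, and so does the ratio of the integrals. At $y=0$ the latter is $(\bar\Phi(b)-q)/(\bar\Phi(a)-q)$, where $q=P(W_1>a,W_2>b)$. This is at most $\bar\Phi(b)/\bar\Phi(a)$.

For part 2, observe that
$$\bar\Phi(a)+H(a,b+y)-H(b-y,a)=\bar\Phi(b+y)+P(W_1>a,\ b-y<W_2\le b+y).$$
The right side is nonincreasing in $a$. At $a=b$ the left side is at most $\bar\Phi(b)$, by part 1.

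For part 3, we use the identity of Plackett (1954): the derivative in $\rho$ of the bivariate normal distribution function is its density. For $a\le b$ this gives
$$H(a,b)=\int_\rho^1\exp\Big(-\frac{(a+b)^2}{4(1+x)}-\frac{(b-a)^2}{4(1-x)}\Big)\frac{dx}{2\pi\sqrt{1-x^2}}.$$
The integrands for $(t,t+y)$ and $(s-y,s)$ have ratio $e^{-(t+s)(t-s+y)/(1+x)}$, and $1+x\le2$. ∎

For a continuous function $c:[0,\infty)\to[0,\infty)$ with $c(0)<1$, define the shifted estimator
$$T^c=\max_j\big\{f_j(\hat\theta)-\epsilon\,c(\sigma_j(\hat\theta))\big\}.$$
Its value is arbitrary when $\hat\theta$ falls outside the domain of the $f_j$. The plug-in estimator is $T^0$. Put
$$t_j=\frac{1+c(\sigma_j)}{\sigma_j},\qquad s_j=\frac{1-c(\sigma_j)}{\sigma_j},$$
both read as $+\infty$ if $\sigma_j=0$.

**Lemma 2.** There are a point $\theta\in\Theta$, a set $B\subseteq A(\theta)$ with one element labeled $1$, and numbers $y_j\ge0$ with $y_1=0$, such that $\sigma_j>0$ for $j\in B\setminus\{1\}$ and
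$$R(T^c)\le P(W_j>t_j+y_j\text{ for some }j\in B)+P(W_j>s_j-y_j\text{ for all }j\in B).\tag{4}$$
If $\sigma_1>0$, and $H_j$ denotes the function $H$ for $(W_1,W_j)$, then
$$R(T^c)\le\bar\Phi(t_1)+\bar\Phi(s_1)+\sum_{j\ne1}H_j(t_1,t_j+y_j)-\max_{j\ne1}H_j(s_j-y_j,s_1).\tag{5}$$
Indices range over $B$, and an empty maximum is zero.

*Proof.* Choose $\epsilon\to0$ and $\theta_\epsilon$ along which the error probability tends to $R(T^c)$. Along a subsequence, $\theta_\epsilon\to\theta$, one component labeled $1$ is always active, and $(f-f_j)(\theta_\epsilon)/\epsilon\to\delta_j\in[0,\infty]$. Components with finite $\delta_j$ are active at $\theta$. The Lindeberg central limit theorem and the mean value theorem give
$$\frac{T^c-f(\theta_\epsilon)}{\epsilon}\Rightarrow\xi=\max_{j:\,\delta_j<\infty}\{\sigma_jW_j-c(\sigma_j)-\delta_j\}.$$
Hence $R(T^c)\le P(\xi\ge1)+P(\xi\le-1)$. Deleting a component $j\ne1$ with $\sigma_j=0$ decreases neither probability. Set $y_j=\delta_j/\sigma_j$ for the remaining $j\neq1$, and replace $W$ by $-W$ in the second probability. This gives (4).

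For (5), bound the first event in (4) by a union bound outside $\{W_1>t_1\}$. In the second event, keep only component $1$ and one other component. ∎

**Theorem 1 (Half-Bonferroni inequality).** For every design,
$$R(T^0)\le\max\Big\{\alpha_*,\ \frac12\sup_{\theta\in\Theta}\sum_{j\in A(\theta)}\alpha_j(\theta)\Big\}.$$

*Proof.* Apply Lemma 2 with $c=0$, and put $p_j=\alpha_j/2$. If $\sigma_1=0$, then (4) is at most $\sum_jp_j$. Otherwise write the maximum in (5) as $\lambda p_1$, with $\lambda\in[0,1]$. Parts 1 and 2 of Lemma 1 give
$$R(T^0)\le(2-\lambda)p_1+\sum_{j\ne1}\big[(p_j-p_1)_++\lambda\min(p_j,p_1)\big].$$
The right side is affine in $\lambda$. At $\lambda=1$ it equals $\sum_jp_j$. At $\lambda=0$ it equals $2p_1$ if no $p_j$ exceeds $p_1$, and is at most $\sum_jp_j$ otherwise. ∎

For larger ties, a shift of order $\log k$ gives a better guarantee. It also requires no condition on the correlations.

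**Theorem 2.** Let $k\ge2$ and $z=1/\sigma_*$, and put
$$t=z+\frac{\log(k-1)}{2z},\qquad s=z-\frac{\log(k-1)}{2z},\qquad c(\sigma)=(t\sigma-1)_+.$$
Then $R(T^c)\le\bar\Phi(t)+\bar\Phi(s)$.

*Proof.* Note that $\phi(t)/\phi(s)=1/(k-1)$. Active components satisfy $t_j\ge t$ and $s_j=\min(1/\sigma_j,\ 2/\sigma_j-t)\ge s$.

If $\sigma_1=0$, then (4) is at most $(k-1)\bar\Phi(t)\le\bar\Phi(s)$, because $\bar\Phi/\phi$ decreases. Otherwise (4), and hence (5), remains valid with $t,s$ in place of every $t_j,s_j$. Part 3 of Lemma 1 gives $H_j(t,t+y_j)\le H_j(s-y_j,s)/(k-1)$. The sum in (5) is therefore at most the maximum. ∎

**Remark 1.** For $k=10$ and $\alpha=0.05$, Theorem 2 needs about 25% more subjects than the delta-method rule ($z=2.19$). Theorem 1 needs about 73% more ($z=2.576$).

We now turn to arbitrary estimators. For $\alpha\in(0,1)$ and $0<\sigma\le1/z_{\alpha/2}$, let $c_\alpha(\sigma)$ be the unique solution $c\ge0$ of
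$$\bar\Phi\Big(\frac{1+c}{\sigma}\Big)+\bar\Phi\Big(\frac{1-c}{\sigma}\Big)=\alpha.$$
The left side is even in $c$ and strictly increasing for $c\ge0$. Let $u_\alpha(\sigma)=\bar\Phi((1+c_\alpha(\sigma))/\sigma)$ and $u_\alpha(0)=0$. This is the smallest probability of overestimation that a shift can give one component while keeping its total error probability at $\alpha$. Equivalently,
$$u_\alpha(\sigma)=\min\{a\in[0,1]:\ a+\Phi(z_a-2/\sigma)\le\alpha\}.\tag{6}$$
So $u_\alpha(\sigma)$ increases in $\sigma$, decreases in $\alpha$, and is at most $\bar\Phi(1/\sigma)$.

The next theorem shows that every estimator must pay these probabilities at a tie, and that they add up apart from an overlap term.

**Theorem 3.** Suppose $R\le\alpha$ with $\alpha\in(0,1)$, and let $\theta$ be an interior point. Then $\alpha_j(\theta)\le\alpha$ for every $j\in A(\theta)$. Moreover, for every set $B\subseteq A(\theta)$ of components with $\sigma_j>0$,
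$$\sum_{j\in B}u_j\le\alpha+\sum_{i<j\text{ in }B}E[M_iM_j],\tag{7}$$
where $u_j=u_\alpha(\sigma_j)$ and $M_j=\min\{1,\exp(2(W_j-z_{u_j})/\sigma_j)\}$. If $W_i$ and $W_j$ have correlation at most $r\in[0,1]$, then $E[M_iM_j]\le\alpha^{2/(1+r)}$.

*Proof.* Take $T$ with $R(T)\le\alpha$ and fix $\lambda>2$. For each active $j$ with $\sigma_j>0$, define
$$h_j=\Omega\nabla f_j/\sigma_j^2,\qquad\theta_{j,l}=\theta+\epsilon l\lambda h_j,\qquad l=0,1,2,\dots$$
Each of these points is in $\Theta$ for small $\epsilon$. The directional derivative of $f$ along $h_j$ is at least $\nabla f_j^\top h_j=1$. Hence $f(\theta_{j,l+1})-f(\theta_{j,l})>2\epsilon$ for small $\epsilon$.

By local asymptotic normality, these experiments converge to a Gaussian experiment. In it, the likelihood ratio of $(j,l)$ to the common origin is $\exp(l\Delta_jW_j-l^2\Delta_j^2/2)$, where $\Delta_j=\lambda/\sigma_j$. Any pointwise limit of power functions is the power function of a test in the limit experiment (van der Vaart, 1998, Theorem 15.1). We pass to a diagonal subsequence along which all the probabilities below converge.

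*Step 1: one direction.* Fix $j$ and let
$$a_l=\lim P_{\theta_{j,l}}\big(T>f(\theta_{j,l})+\epsilon\big),\qquad b_l=\lim P_{\theta_{j,l}}\big(T\le f(\theta_{j,l-1})+\epsilon\big),\qquad l\ge1.$$
The two events are disjoint errors at $\theta_{j,l}$, so $a_l+b_l\le\alpha$. The Neyman–Pearson lemma gives $b_{l+1}\ge\Phi(z_{a_l}-\Delta_j)$. With $F(a)=a+\Phi(z_a-\Delta_j)$, it follows that
$$a_{l+1}\le a_l-(F(a_l)-\alpha).$$
The function $F$ is continuous on $[0,1]$. If $F>\alpha$ on all of $[0,a_1]$, then $a_l$ would fall by at least a fixed positive amount at every step, which is impossible. So $F(a)\le\alpha$ for some $a\le a_1$.

Since $\min F=2\bar\Phi(\Delta_j/2)$, we get $2\bar\Phi(\Delta_j/2)\le\alpha$. Letting $\lambda\downarrow2$ proves the first claim. By (6), we also get $a_1\ge u_j':=u_\alpha(2\sigma_j/\lambda)$, and hence $b_1\le\alpha-u_j'$.

*Step 2: all directions.* The event $\{T>f(\theta)+\epsilon\}$ does not depend on $j$. It therefore yields a single limit test $\chi\in[0,1]$ with $E\chi\le\alpha$ and with power at least $1-\alpha+u_j'$ at each $(j,1)$.

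Put $\ell_j=\exp(\Delta_j(W_j-z_{u_j'}))$, a constant multiple of the likelihood ratio at $(j,1)$, and put $M_j'=\min(1,\ell_j)$. The test $\mathbf 1\{\ell_j>1\}$ has size $u_j'$ and power exactly $1-\alpha+u_j'$. Therefore
$$E[\chi\ell_j]\ge E[\ell_j;\ \ell_j>1]=u_j'+E(\ell_j-1)_+.$$
Since $\chi\ell_j\le\chi M_j'+(\ell_j-1)_+$, we obtain $E[\chi M_j']\ge u_j'$.

Numbers in $[0,1]$ satisfy $\sum_jM_j'\le1+\sum_{i<j}M_i'M_j'$. Multiply by $\chi$, take expectations and let $\lambda\downarrow2$. This proves (7).

*Step 3: the overlap.* Since $z_{u_j}\ge1/\sigma_j$, direct integration gives
$$EM_j=u_j+e^{2/\sigma_j^2-2z_{u_j}/\sigma_j}(\alpha-u_j)\le\alpha.$$
For correlation $\rho\in[0,r]$, Gaussian hypercontractivity (Nelson, 1973) states that $E[M_iM_j]\le\|M_i\|_{1+\rho}\|M_j\|_{1+\rho}$. As $0\le M_j\le1$, this is at most $\alpha^{2/(1+r)}$. For $\rho<0$, increasing functions of $W_i$ and $W_j$ have nonpositive covariance, so $E[M_iM_j]\le\alpha^2$. ∎

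Spacing parameter values at twice the margin is a standard device for a single mean; see Zeytinoglu and Mintz (1984). The additional step here is to join several such sequences at a tie.

**Remark 2.** Suppose $\sigma_*$ can be approached at interior points. Theorems 1 and 3 then give $R=R(T^0)=\alpha_*$ whenever $\sum_{j\in A(\theta)}\alpha_j\le2\alpha_*$ on $\Theta$. In particular, two-way ties cost nothing at any confidence level, whatever the covariance.

Dropping the overlap term from (7) leads to the quantities
$$\beta(\theta)=\inf\Big\{\alpha\in(0,1):\ \alpha\ge\max_{j\in A(\theta)}\alpha_j,\ \sum_{j\in A(\theta)}u_\alpha(\sigma_j)\le\alpha\Big\},\qquad\beta_*=\sup_{\theta\in\Theta}\beta(\theta).$$
They satisfy $\alpha_*\le\beta_*\le k\alpha_*$. We show that $\beta_*$ is essentially the minimax error probability under the following condition.

**Assumption 1.** There is $r\in(0,1)$ with the following property. Call a component *minor* at $\theta$ if $\sigma_j(\theta)\le r\sigma_*$. Then any two distinct active components that are not minor have correlation at most $r$. In addition, $\sigma_*$ and $\beta_*$ are unchanged if their suprema are restricted to interior points.

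By compactness, the first part fails only if two tied components, both of the largest variance, have correlation one. Put $\eta=(1-r)/6$.

**Lemma 3.** Suppose Assumption 1 holds, $\alpha_*\le\alpha<1/2$ and $0<\alpha'\le\alpha$. Extend $c_{\alpha'}$ continuously by $c_{\alpha'}(0)=1$ and by zero beyond $1/z_{\alpha'/2}$. Let $c=\min(\eta,c_{\alpha'})$ and $\omega=\bar\Phi((1+\eta)z_\alpha)$. Then $\omega\le2\alpha^{1+\eta}$, and minor components have $\alpha_j\le2\omega$. In the notation of Lemma 2, at least one of the following holds:

- (a) $R(T^c)\le\sum_{j\in B}\bar\Phi(t_j)+\omega$.
- (b) Every $j\in B\setminus\{1\}$ is minor or has $y_j\ge\eta z_\alpha$, and $R(T^c)\le\max(\alpha',\alpha_1)+k\omega$.

*Proof.* The function $\log(2\bar\Phi)$ is concave and vanishes at zero. Hence $2\omega\le(2\alpha)^{1+\eta}$.

Every active component has $\bar\Phi(t_j)+\bar\Phi(s_j)\le\max(\alpha',\alpha_j)\le\alpha$, so $t_j\ge s_j\ge z_\alpha$. A minor component satisfies
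$$t_j\ge1/\sigma_j\ge s_j\ge(1-\eta)z_\alpha/r\ge(1+\eta)z_\alpha.$$
If component $1$ is minor, the second probability in (4) is thus at most $\omega$, and (a) holds.

Suppose instead that neither $1$ nor some $j\ne1$ is minor, and that $y_j<\eta z_\alpha$. The second event in (4) then implies $W_1+W_j>(2-\eta)z_\alpha$. This sum has standard deviation at most
$$\sqrt{2+2r}\le2-3\eta\le\frac{2-\eta}{1+\eta}.$$
The event again has probability at most $\omega$, and (a) holds.

In the remaining case, $\bar\Phi(t_j+y_j)\le\omega$ for every $j\ne1$, and (4) gives (b). ∎

**Theorem 4.** Under Assumption 1, if $\beta_*<1/2$, then
$$|R-\beta_*|\le(k+1)^2\beta_*^{1+\eta}.$$
The upper bound is achieved by $T^c$ with $c=\min(\eta,c_{\beta_*})$.

*Proof.* Use Lemma 3 with $\alpha=\alpha'=\beta_*$. For each active $j$, either $\bar\Phi(t_j)=u_{\beta_*}(\sigma_j)$, or $c(\sigma_j)=\eta$ and $\bar\Phi(t_j)\le\omega$. Both cases of the lemma then give $R(T^c)\le\beta_*+(k+1)\omega$.

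Conversely, suppose $R<\beta_*$. Theorem 3 gives $R\ge\alpha_*>0$. At an interior point $\theta$, apply (7) with $\alpha=R$ to the active components that are not minor. Each minor component has $u_R(\sigma_j)\le\omega$. Since $2/(1+r)\ge1+\eta$,
$$\sum_{j\in A(\theta)}u_R(\sigma_j)\le R+\binom k2\beta_*^{1+\eta}+k\omega\le R+(k+1)^2\beta_*^{1+\eta}.$$
As $u_\alpha$ decreases in $\alpha$, the right side is an upper bound for $\beta(\theta)$. Take the supremum over interior points. ∎

The answer has a closed form to first order. Define
$$g(x)=1-\sqrt{1-x^2},\qquad I(\alpha)=\sup_{\theta\in\Theta}\sum_{j\in A(\theta)}g\Big(\frac{\alpha_j(\theta)}{\alpha}\Big),\qquad\gamma=\min\{\alpha\ge\alpha_*:\ I(\alpha)\le2\}.$$

**Theorem 5.** Fix $k$ and $r$, and suppose Assumption 1 holds.

1. As $\alpha_*\to0$, we have $R/\gamma\to1$ uniformly.
2. For every $\delta>0$ there is $\alpha_0=\alpha_0(k,r,\delta)>0$ such that, whenever $\alpha_*\le\alpha_0$,
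$$I(\alpha_*)\le2-\delta\ \Longrightarrow\ R=\alpha_*,\qquad I(\alpha_*)\ge2+\delta\ \Longrightarrow\ R>\alpha_*.$$

*Proof.* We first show that, as $\alpha\to0$ and uniformly over components with $\alpha_j\le\alpha$,
$$2u_\alpha(\sigma_j)/\alpha=g(\alpha_j/\alpha)+o(1).\tag{8}$$
This is trivial when $\sigma_j=0$. Otherwise put $x=1/\sigma_j\to\infty$ and $v=x^2c_\alpha(\sigma_j)$. Then $u_\alpha=\bar\Phi(x+v/x)$ and $\alpha-u_\alpha=\bar\Phi(x-v/x)$. It suffices to consider sequences with $v\to v_0\in[0,\infty]$. Along them, $\bar\Phi(x\pm v/x)/\bar\Phi(x)\to e^{\mp v_0}$. Thus $\alpha_j/\alpha\to1/\cosh v_0$ and $2u_\alpha/\alpha\to1-\tanh v_0$, which proves (8).

*Part 1.* Fix $\lambda>1$. Since $g$ is convex and $g(0)=0$, we have $I(\lambda\alpha)\le I(\alpha)/\lambda$. In particular $\gamma\le k\alpha_*\to0$.

For small $\alpha_*$, applying (8) at $\alpha=\lambda\gamma$ gives $\beta_*\le\lambda\gamma$. Applying it at $\alpha=\beta_*$ gives $I(\beta_*)\le2+o(1)$, and so $\gamma\le\lambda\beta_*$. Theorem 4 completes the argument.

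*Part 2.* Choose $\mu\in(0,1)$ such that $g(x)-g(\mu x)\le\delta/(2k)$ on $[0,1]$. If $I(\alpha_*)\ge2+\delta$, then $\gamma\ge\alpha_*/\mu$, and part 1 gives $R>\alpha_*$ for small $\alpha_*$.

Now suppose $I(\alpha_*)\le2-\delta$. Apply Lemma 3 with $\alpha=\alpha_*$ and $\alpha'=\mu\alpha$. By Theorem 3, it suffices to show $R(T^c)\le\alpha$. Put $x_j=\min(1,\alpha_j/\alpha')$. The choice of $\mu$, together with (8) and $\omega=o(\alpha)$, gives
$$\sum_{j\in B}g(x_j)\le2-\delta/2,\qquad\bar\Phi(t_j)\le\tfrac\alpha2g(x_j)+o(\alpha).$$
In case (a), therefore, $R(T^c)\le(1-\delta/4)\alpha+o(\alpha)$. In case (b) with $\alpha_1\le\alpha'$, we have $R(T^c)\le\mu\alpha+o(\alpha)$.

There remains case (b) with $\alpha_1>\alpha'$. Here $c(\sigma_1)=0$ and $x_1=1$, which forces $x_j<1$ for all other $j$. Put $a=1/\sigma_1\ge z_\alpha$, $b_j=1/\sigma_j>a$ and $y_j'=y_j+c(\sigma_j)/\sigma_j$. Then (5) reads
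$$R(T^c)\le\alpha_1+\sum_{j\ne1}H_j(a,b_j+y_j')-\max_{j\ne1}H_j(b_j-y_j',a).$$
If $j$ is minor, part 1 of Lemma 1 bounds its summand by $(2\omega/\alpha')H_j(b_j-y_j',a)$. If $y_j\ge\eta z_\alpha$, part 3 gives
$$H_j(a,b_j+y_j')\le H_j(a,a+y_j')\le e^{-ay_j'}H_j(a-y_j',a)\le e^{-\eta z_\alpha^2}H_j(b_j-y_j',a).$$
Both factors are below $1/k$ for small $\alpha$. Hence $R(T^c)\le\alpha_1\le\alpha$. ∎

**Remark 3.** Suppose $k\ge2$ components with $\sigma_j=\sigma_*$ tie at an interior point. An example is the minimum of the success probabilities in $k$ equal experimental arms, which bounds the probability of success under all $k$ treatments. Then $u_{\beta_*}(\sigma_*)=\beta_*/k$. The rule $\beta_*\le\alpha$ thus replaces the quantile $z_{\alpha/2}$ in the delta-method sample size by
$$\tfrac12\big(z_{\alpha/k}+z_{\alpha-\alpha/k}\big).$$
Under Assumption 1, Theorem 5 gives $R/\alpha_*\to k/(2\sqrt{k-1})$.

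## 4 Application: estimating PoC bounds

Let samples $1,2,3$ be the treated arm, the control arm and the observational sample. Put $v_i=1/(4w_i)$, $V=v_1+v_2+v_3$ and $\psi(v)=2\bar\Phi(v^{-1/2})$. Let $\Theta$ be the set of compatible distributions:
$$P(x,y)\le P(y_x)\le1-P(x,y'),\qquad P(x',y)\le P(y_{x'})\le1-P(x',y').$$

Let $\theta^\circ$ be the interior point with $P(y_x)=P(y_{x'})=1/2$ and all observational cells equal to $1/4$. At $\theta^\circ$, every component of (1) and (2) is active and has its largest variance. These variances are $v_1,v_2,v_3,V$ for (2). For (1) they are zero and the three pairwise sums $v_i+v_j$.

### 4.1 The PNS upper bound

**Corollary 1.** Let $\alpha\le0.15$. A design is adequate for (2) if and only if $z_{\alpha/2}^2V\le1$. In that case $R=R(T^0)=\psi(V)$, and the plug-in estimator of (1) also has error probability at most $\psi(V)$.

*Proof.* Theorem 3 at $\theta^\circ$ gives $R\ge\psi(V)$, which proves necessity.

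Conversely, the condition implies $V\le1/2$. The ratio $\psi(v)/v$ increases on $(0,1/2]$, since $(x^2\bar\Phi(x))'\le(2-x^2)\phi(x)$. Therefore
$$\sum_i\psi(v_i)\le\psi(V),\qquad\sum_{i<j}\psi(v_i+v_j)\le2\psi(V).$$
Apply Theorem 1 to each endpoint. ∎

With $m$ experimental subjects split equally and $n$ observational subjects, the condition is $1/m+1/(4n)\le\epsilon^2/z_{\alpha/2}^2$. This is the formula from which Cheng et al. (2026) obtain $m=n=1921$. In the sense of Definition 1, it is valid at all ties and near-ties, and no estimator improves on it.

### 4.2 The PNS lower bound

For (1), the delta-method rule requires $v_i+v_j\le z_{\alpha/2}^{-2}$ for all three pairs. Adding these constraints and applying Cauchy–Schwarz shows that the design with the fewest subjects is $w_1=w_2=w_3=z_{\alpha/2}^2/2$. This design creates a three-way tie among equally noisy components.

**Corollary 2.** For the target (1), let $a_1\ge a_2\ge a_3$ be the three values $\psi(v_i+v_j)$.

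1. If $a_1\ge a_2+a_3$, then $R=R(T^0)=a_1$.
2. If the ratios $w_i/w_j$ are at most $K$, then Assumption 1 holds with $r$ depending only on $K$. Theorems 4 and 5 apply with $I(\alpha)=\sum_jg(a_j/\alpha)$.
3. If $w_1=w_2=w_3=z_{\alpha/2}^2/2$ and $\alpha\le0.05$, then $R>\alpha$. As $\alpha\to0$, we have $R/\alpha\to3/(2\sqrt2)$ and $R(T^0)/\alpha\to3/2$.

*Proof.* Part 1 is Remark 2.

For part 2, all the suprema are attained at $\theta^\circ$. Let $\bar v=\max_iv_i$, so that $\sigma_*^2\le2\bar v$. Each nonconstant component is a difference of two independent estimates. If it is not minor, each of the two has variance at least $\bar v/K-2(1-r^2)\bar v$. This is at least $\bar v/(2K)$ for $r$ near one. Two such components share exactly one estimate, so their correlation is at most $2K/(2K+1)$. Take $r$ larger than this value as well.

For part 3, the Appendix shows that (7) fails at $\theta^\circ$. The limit of $R/\alpha$ follows from Theorem 5. Theorem 1 gives $R(T^0)\le3\alpha/2$. At $\theta^\circ$ the correlations are $1/2,1/2,-1/2$, so inclusion–exclusion and hypercontractivity give $R(T^0)\ge3\alpha/2-3(\alpha/2)^{4/3}$. ∎

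The design is inexpensive to repair. Apply Theorem 2 to the maximum of the three nonconstant components and truncate the estimate at zero, which cannot increase the error. At $\alpha=0.05$ the value $z=1.99$ suffices, an increase of about 3.1% in each sample.

### 4.3 The PN and PS bounds

**Corollary 3.** Restrict $\Theta$ to $P(x,y)\ge h$, where $0<h<1/2$. For every design and for either endpoint in (3),
$$R=R(T^0)=\psi\big((v_2+v_3)/h^2\big).$$
The same holds for PS under $P(x',y')\ge h$, with $v_1$ in place of $v_2$.

*Proof.* There are two components, so by Remark 2 we only need $\sigma_*$. When the ratio is active, its value $\lambda$ lies in $[0,1]$. Its observational influence function is, up to sign, centering and the factor $1/P(x,y)$,
$$\mathbf 1_y-\lambda\mathbf 1_{x,y}\ \text{ for the lower endpoint},\qquad\mathbf 1_{x',y'}+\lambda\mathbf 1_{x,y}\ \text{ for the upper endpoint}.$$
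Both take values in $[0,1]$, so $\sigma_j^2\le(v_2+v_3)/P(x,y)^2$. Equality holds for the lower endpoint when $P(y_{x'})=P(y)=1/2$, and for the upper endpoint when $P(y_{x'})=P(x,y)+P(x',y')=1/2$. Interior points of both kinds exist with $P(x,y)\downarrow h$. The PS case follows by symmetry. ∎

## 5 Discussion

Ties form a set of measure zero, but for PNS they occur exactly where the variances are largest, so a worst-case calculation has to account for them. Their effect depends on how many of the tied components have nearly the largest variance. Optimizing a design by the delta method can equalize those variances, and so create the situation in which its guarantee fails.

The proofs use only the Gaussian limit experiment. They therefore also apply, without a limit in $\epsilon$, to the largest mean of a normal vector with known covariance.

The results have three limitations. As with the delta method, the multinomial statements are limits as the margin tends to zero. Each endpoint is treated separately, with sample sizes fixed in advance. Finally, when ties do matter, Theorem 4 brackets $R$ at a fixed confidence level without giving its exact value.

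## 6 Conclusion

We determined what ties cost when a PoC bound must be estimated within a fixed margin. They cost nothing if the individual error probabilities of tied components sum to at most twice the worst one. At high confidence the boundary is $I(\alpha_*)=2$, and shifting each component according to its variance is asymptotically optimal among all estimators. The delta-method sample size is exact for PN, PS and the PNS upper bound, and it can be unattainable for the PNS lower bound.

## Appendix: Calculation for Corollary 2, part 3

Let $z=z_{\alpha/2}$ with $\alpha\le0.05$. At $\theta^\circ$, the three nonconstant components have $\sigma_j=1/z$, $u_j=\alpha/2$ and $M_j=\min\{1,e^{2z(W_j-z)}\}$. Write $E_\pm$ for $E[M_iM_j]$ at correlation $\pm1/2$. If $R\le\alpha$, then (7) gives
$$\bar\Phi(z)\le2E_++E_-.\tag{9}$$

At correlation $-1/2$, the sum $W_i+W_j$ is standard normal. Hence
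$$E_-\le Ee^{2z(W_i+W_j)-4z^2}=e^{-2z^2}.$$

At correlation $1/2$, the density at $(z+a,z+b)$ is
$$\frac{1}{\pi\sqrt3}\exp\Big(-\frac23\big[z^2+z(a+b)+a^2-ab+b^2\big]\Big).$$
Use $a^2-ab+b^2\ge(a^2+b^2)/2$ when $ab\ge0$, and $a^2-ab+b^2\ge a^2+b^2$ when $ab<0$. The integral over each quadrant then factors. With Mills' ratio $m=\bar\Phi/\phi$, we obtain
$$E_+\le\frac{e^{-2z^2/3}}{\pi\sqrt3}\cdot\frac32\Big[m\big(z\sqrt{2/3}\big)^2+m\big(2z\sqrt{2/3}\big)^2+m\big(z/\sqrt3\big)\,m\big(2z/\sqrt3\big)\Big].$$
The function $m$ decreases, and $z>1.9599$. Normal tables give
$$m(1.6)<0.495,\qquad m(3.2)<0.289,\qquad m(1.13)<0.614,\qquad m(2.26)<0.384.$$
It follows that
$$2E_++E_-\le\frac{1.694}{\pi\sqrt3}\,e^{-2z^2/3}+e^{-2z^2}.$$

At $z=z_{0.025}$ the right side is below $0.0246$, while $\bar\Phi(z)=0.025$. The ratio of the right side to $\bar\Phi(z)$ decreases for $z>\sqrt3$, because $\phi(z)/\bar\Phi(z)\le z+1/z<4z/3$ there. So (9) fails for every $\alpha\le0.05$, and $R>\alpha$. ∎
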